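# The Local Convergence of a Mixed Conjugate Gradient Method and the Eigenvalue Gaps of the Hessian

Claude

*Autonomous unpublished manuscript*

The mixed conjugate gradient method of Yang and Cao restarts when $|g_k^Tg_{k-1}|>\|g_k\|^2$. We determine when this test prevents jamming near a minimizer of a $C^2$ function with positive definite Hessian. If the eigenvalues of the Hessian are simple, every run with Wolfe line searches that converges to the minimizer does so linearly. The function error is eventually multiplied by at most $1-\gamma^2/(Cn)$ at each step, where $\gamma$ is the smallest relative eigenvalue gap, $n$ is the dimension, and $C$ depends only on the condition number and the Wolfe parameters. The exponent of $\gamma$ is sharp for every $n\ge4$ when exact line searches are admissible. For every positive definite matrix with a multiple eigenvalue, there is a strongly convex $C^2$ function, with this Hessian at its minimizer, on which a run with exact line searches converges sublinearly.

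## 1. Introduction

Consider the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

where $n\ge2$ and $f$ is continuously differentiable. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$

The step length is usually required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

with $0<\delta<\sigma<1$. The Fletcher–Reeves [1] (FR) and Dai–Yuan [2] (DY) parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.\tag{1.4}$$

Under the standard assumptions, Dai and Yuan [3] proved that $\liminf\|g_k\|=0$ for a class that includes every choice $0\le\beta_k\le\beta_k^{\rm DY}$.

Such methods can nevertheless be slow. Crowder and Wolfe [4] and Powell [5] showed that a wrong initial direction on a quadratic can lead to merely linear convergence. Das Gupta et al. [6] bounded the error of FR with exact line searches on smooth strongly convex functions, with a contraction factor that tends to one as $k$ grows. Powell [7] observed that FR can *jam*: the directions stay almost orthogonal to the gradients, and the steps stay short. He also introduced a restart test of the form

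$$|g_k^Tg_{k-1}|>\nu\|g_k\|^2,\tag{1.5}$$

with $\nu=0.2$.

Yang and Cao [8] combined a modified DY parameter with the threshold $\nu=1$:

$$\beta_k=\begin{cases}\dfrac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},&\text{if }|g_k^Tg_{k-1}|\le\|g_k\|^2,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{1.6}$$

Their convergence theorem gives $\liminf\|g_k\|=0$, without a rate. During a jam we have $g_k\approx g_{k-1}$, so the two sides of the test in (1.6) agree to leading order. This raises the question of whether the test detects jamming at all.

Near a nondegenerate minimizer, the answer depends on the multiplicities of the eigenvalues of the Hessian. If they are simple, the test ends every severe jam, and convergence is linear with an asymptotic bound that is independent of the earlier iterations (Theorem 2.7). If one is multiple, convergence can be sublinear (Theorem 2.8). In particular, the identity is one of the bad Hessians. We know of no earlier result of this kind for a restart test.

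The proof compares the iterates of a jam with a geodesic on a level ellipsoid. To leading order, the test stays inactive only while the gradient norm does not decrease along this geodesic. Over a long time, this forces the motion to be nearly harmonic, and a harmonic motion with distinct frequencies cannot remain on an ellipsoid. We use the classical Liouville–Green change of time and an inequality of Montgomery and Vaughan [9]. The conserved quantity used for our smooth examples is modelled on the integrals of geodesic flows and billiards on quadrics; see Moser [10] and Moser and Veselov [11].

Section 2 proves the two theorems just described. Section 3 shows that $\nu=1$ is the only threshold at which multiplicities decide whether there is a uniform local rate. Section 4 shows that our dependence on the eigenvalue gap is sharp for $n\ge4$.

## 2. The Algorithm and Convergence Analysis

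Yang and Cao take $\mu\ge1$. All our results hold for every $\mu\ge0$.

**Algorithm 2.1** (see [8]).

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Choose any $\alpha_k>0$ satisfying (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Obtain $d_{k+1}$ from (1.2) and (1.6), increase $k$ by one, and return to Step 2.

We make two assumptions.

**H 2.1** The function $f$ is $C^2$ near a stationary point $x^*$, and $A=\nabla^2f(x^*)$ has eigenvalues $0<a_1\le\dots\le a_n$.

**H 2.2** The algorithm generates an infinite sequence converging to $x^*$.

If $f$ is $C^2$ and strongly convex, then H 2.2 holds for every infinite run by [3, 8]. Put

$$\kappa=\frac{a_n}{a_1},\qquad \gamma=\min_j\frac{a_{j+1}-a_j}{a_n},\qquad c_k=\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}.\tag{2.1}$$

The letter $C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\kappa,\delta,\sigma$. The index from which an estimate holds may depend on $f$ and on the run. In proving upper bounds we translate and scale so that $x^*=0$, $f(0)=0$ and $a_n=1$.

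**Lemma 2.2** (see [9]). *If the real numbers $\lambda_1,\dots,\lambda_m$ differ pairwise by at least $\Gamma>0$, then, for all complex $p_j$ and all $T>0$,*

$$\int_0^T\Big|\sum_jp_je^{\mathrm i\lambda_jt}\Big|^2dt\ge\Big(T-\frac{2\pi}{\Gamma}\Big)\sum_j|p_j|^2.\tag{2.2}$$

The next two lemmas are standard. The first is the argument of Dai and Yuan [2, 3].

**Lemma 2.3.** *We have $g_k^Td_k<0$ for all $k$. The vectors $u_k=d_k/(-g_k^Td_k)$ satisfy*

$$c_k^{-1}=\|g_k\|\|u_k\|,\qquad \|u_k\|^2\le\|u_{k-1}\|^2+\|g_k\|^{-2}.\tag{2.3}$$

*Proof.* Let $D_k=-g_k^Td_k$, so that $D_1>0$. If $D_{k-1}>0$, then (1.3) gives $d_{k-1}^Ty_{k-1}>0$, and hence $0\le\beta_k\le\beta_k^{\rm DY}$. Therefore

$$D_k=\|g_k\|^2-\beta_kd_{k-1}^Ty_{k-1}+\beta_kD_{k-1}\ge\beta_kD_{k-1}.$$

Since $D_k=\|g_k\|^2$ when $\beta_k=0$, we have $D_k>0$ in all cases. Now divide the identity $\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2D_k-\|g_k\|^2$ by $D_k^2$, and use $2/D_k-\|g_k\|^2/D_k^2\le\|g_k\|^{-2}$. □

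**Lemma 2.4.** *Under H 2.1 and H 2.2, let $s_k=\|x_{k+1}-x_k\|$. For all large $k$,*

$$f_k\asymp\|x_k\|^2\asymp\|g_k\|^2,\qquad s_k\asymp c_k\|g_k\|,\qquad f_k-f_{k+1}\asymp c_k^2f_k.\tag{2.4}$$

*Proof.* The iterates eventually lie in a ball about $0$ on which the eigenvalues of $\nabla^2f$ belong to $[1/(2\kappa),2]$. This gives the first relation. The others follow from

$$(1-\sigma)c_k\|g_k\|\le2s_k,\qquad \delta s_kc_k\|g_k\|\le f_k-f_{k+1}\le s_kc_k\|g_k\|-\frac{s_k^2}{4\kappa}.\quad\square$$

To describe a jam, we rescale the iterates to a fixed ellipsoid:

$$r_k=(x_k^TAx_k)^{1/2},\qquad \bar x_k=\frac{x_k}{r_k},\qquad \tau_k=\frac{s_k}{r_k}\asymp c_k.$$

When $c_k<1$, define the unit vector $w_k\perp g_k$ and the number $\rho_k\in[1/\kappa,\kappa]$ by

$$v_k:=\frac{d_k}{\|d_k\|}=\sqrt{1-c_k^2}\,w_k-c_k\frac{g_k}{\|g_k\|},\qquad \rho_k=\frac{w_k^TAw_k}{\|A\bar x_k\|^2}.\tag{2.5}$$

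For large $k$, let $\omega_k$ be the supremum of $\|\nabla^2f(x)-A\|$ over $\|x\|\le\sup_{j\ge k}\|x_j\|$. Then $\omega_k\downarrow0$. Set $e_k=c_k(c_k+\omega_k)$.

**Lemma 2.5.** *Under H 2.1 and H 2.2, there is $\bar c=\bar c(\kappa,\delta,\sigma)\in(0,1)$ such that, for all large $k$ with $c_k\le\bar c$ and $c_{k+1}<1$,*

$$\bar x_{k+1}=\bar x_k+\tau_kw_k+O(e_k),\qquad w_{k+1}=w_k-\tau_k\rho_kA\bar x_k+O(e_k),\tag{2.6}$$

$$\rho_{k+1}\le\rho_k+Ce_k.\tag{2.7}$$

*Proof.* We have $v_k=w_k+O(c_k)$, and Taylor's formula gives

$$g_k=r_k\big(A\bar x_k+O(\omega_k)\big),\qquad y_k=r_k\big(\tau_kAw_k+O(e_k)\big).\tag{2.8}$$

Thus $\bar x_k^TAv_k=O(c_k+\omega_k)$. Since $x_{k+1}/r_k=\bar x_k+\tau_kv_k$, it follows that $r_{k+1}^2/r_k^2=1+O(e_k)$. For small $\bar c$, this proves the first formula in (2.6).

The condition $c_{k+1}<1$ implies $\beta_{k+1}>0$. By (1.2), $w_{k+1}$ is therefore the normalization of

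$$v_k-(g_{k+1}^Tv_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{2.9}$$

For small $\bar c$, (2.8) gives

$$g_{k+1}^Tv_k=-c_k\|g_k\|+r_k\big(\tau_kw_k^TAw_k+O(e_k)\big),\qquad \frac{g_{k+1}}{\|g_{k+1}\|^2}=\frac{g_k}{\|g_k\|^2}+O\Big(\frac{c_k}{r_k}\Big).$$

Hence the vector (2.9) has norm $1+O(c_k^2)$, and by (2.5) it equals

$$w_k-\tau_k(w_k^TAw_k)\frac{r_kg_k}{\|g_k\|^2}+O(e_k)=w_k-\tau_k\rho_kA\bar x_k+O(e_k).$$

This proves the second formula.

There is no restart at index $k+1$, so $g_{k+1}^Ty_k\ge0$. By (2.8), the number $m_k=\tau_k\bar x_k^TA^2w_k$ therefore satisfies $m_k\ge-Ce_k$. From (2.6),

$$w_{k+1}^TAw_{k+1}=w_k^TAw_k-2\rho_km_k+O(e_k),\qquad \|A\bar x_{k+1}\|^2=\|A\bar x_k\|^2+2m_k+O(e_k).$$

So the numerator of $\rho_k$ increases by at most $Ce_k$, and its denominator decreases by at most $Ce_k$. Both lie in $[1/\kappa,1]$, which gives (2.7). □

Formula (2.6) is an Euler step for the geodesic equation on the ellipsoid, and (2.7) is the information supplied by the restart test. Together they bound the length of a jam.

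**Lemma 2.6.** *Assume H 2.1, H 2.2 and $\gamma>0$. There is $c_0=c_0(\kappa,\delta,\sigma)>0$ with the following property. Put $c_*=c_0\gamma/\sqrt n$. If $p$ is sufficiently large and $c_k\le c_*$ for $p\le k\le q$, then*

$$\sum_{k=p}^qc_k\le\frac C{c_*}.\tag{2.10}$$

*Proof.* We shall choose $c_0\le\bar c$. Until that choice is made, all constants are independent of $c_0$. Take $p$ so large that $\omega_p\le c_*$. Define

$$\Omega=A^{1/2},\qquad z_k=\Omega\bar x_k-\mathrm i\rho_k^{-1/2}w_k,\qquad t_p=0,\qquad t_{k+1}=t_k+\tau_k\rho_k^{1/2}.$$

Then $\|\operatorname{Re}z_k\|=1$ and $1\le\|z_k\|\le C$. Also $t_{k+1}-t_k\asymp c_k$ and $e_k\le Cc_*(t_{k+1}-t_k)$. For $p\le k<q$, (2.6) gives

$$z_{k+1}=e^{\mathrm i(t_{k+1}-t_k)\Omega}z_k+O\big(e_k+|\rho_{k+1}-\rho_k|\big).\tag{2.11}$$

The numbers $0,\pm2\sqrt{a_1},\dots,\pm2\sqrt{a_n}$ differ pairwise by at least $\Gamma=\gamma/\sqrt\kappa$. Put $T=4\pi/\Gamma$. Call $[j,l]\subset[p,q]$ a *window* if $T\le t_l-t_j\le2T$. On a window, (2.7) gives

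$$E:=\sum_{k=j}^{l-1}\big(e_k+|\rho_{k+1}-\rho_k|\big)\le\rho_j-\rho_l+Cc_*T.\tag{2.12}$$

The exponential in (2.11) is unitary, so the errors simply add:

$$\|z_k-e^{\mathrm i(t_k-t_j)\Omega}z_j\|\le CE\qquad(j\le k\le l).\tag{2.13}$$

Let $\zeta_1,\dots,\zeta_n$ be the coordinates of $z_j$ in a real orthonormal eigenbasis of $A$. Consider

$$P(t)=\|\operatorname{Re}(e^{\mathrm it\Omega}z_j)\|^2-1=\frac{\|z_j\|^2}{2}-1+\frac14\sum_{m=1}^n\Big(\zeta_m^2e^{2\mathrm i\sqrt{a_m}\,t}+\bar\zeta_m^{\,2}e^{-2\mathrm i\sqrt{a_m}\,t}\Big).$$

By Lemma 2.2 and the Cauchy–Schwarz inequality,

$$\frac1T\int_0^TP(t)^2dt\ge\frac1{16}\sum_m|\zeta_m|^4\ge\frac1{16n}.$$

On the other hand, (2.13) gives $|P(t_k-t_j)|\le CE$ for $j\le k\le l$. These points have spacing at most $Cc_*$, and $|P'|\le C$. With (2.12), we obtain

$$\frac1{4\sqrt n}\le\max_{[0,T]}|P|\le C_1(\rho_j-\rho_l)+C_2c_*T.$$

Since $c_*T=4\pi c_0\sqrt{\kappa/n}$, we can fix $c_0$ so small that the last term is at most $1/(8\sqrt n)$ and every increment $t_{k+1}-t_k$ is at most $T$. Each window then satisfies

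$$\rho_j-\rho_l\ge\frac1{8C_1\sqrt n}.$$

Cut $[p,q]$ into consecutive windows and a remainder of duration less than $T$. Because $\rho_k\in[1/\kappa,\kappa]$, there are at most $8C_1\kappa\sqrt n$ windows. Hence $t_q\le C\sqrt n/\gamma$, which proves (2.10). □

**Theorem 2.7.** *Assume H 2.1 and H 2.2, and let the eigenvalues of $A$ be simple. Then, for all sufficiently large $k$, Algorithm 2.1 satisfies*

$$c_k^2\ge\frac{\gamma^2}{Cn},\qquad \frac{f_{k+1}-f(x^*)}{f_k-f(x^*)}\le1-\frac{\gamma^2}{Cn},\tag{2.14}$$

*where $C$ depends only on $\kappa,\delta,\sigma$.*

*Proof.* Let $p$ be large, suppose that $c_k\le c_*$ for $p\le k\le q$, and put $L=q-p+1$. By (2.4) and the monotonicity of $f_k$, we have $\|g_k\|\le C\|g_j\|$ for $p-1\le j\le k$. Summing (2.3) therefore gives

$$c_k^{-2}\le\|g_k\|^2\Big(\|u_{p-1}\|^2+\sum_{j=p}^k\|g_j\|^{-2}\Big)\le C(c_{p-1}^{-2}+L)\qquad(p\le k\le q).\tag{2.15}$$

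Substituting this in (2.10), we get

$$L^2\le Cc_*^{-2}(c_{p-1}^{-2}+L).\tag{2.16}$$

For fixed $p$, this bounds $L$. Hence $c_k>c_*$ for infinitely many $k$.

Consequently, for every sufficiently large $q$ with $c_q\le c_*$, we can choose a large $p$ as above with $c_{p-1}>c_*$. Then (2.16) gives $L\le Cc_*^{-2}$, and (2.15) gives $c_q^{-2}\le Cc_*^{-2}$. The same bound is immediate when $c_q>c_*$. This proves the first inequality in (2.14), and the second follows from (2.4). □

The hypothesis on the eigenvalues cannot be dropped for any matrix.

**Theorem 2.8.** *Let $A$ be positive definite with a multiple eigenvalue, and let $\delta<1/2$ and $\eta>0$. There is a strongly convex $f\in C^2(\mathbb R^n)$ with minimum $f(0)=0$, with $\nabla^2f(0)=A$, and with $\|\nabla^2f-A\|\le\eta$ everywhere, that has the following property. From some starting point, the exact line searches satisfy (1.3), Algorithm 2.1 never restarts, $x_k\to0$, and*

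$$\lim_{k\to\infty}f_{k+1}/f_k=1.\tag{2.17}$$

*Proof.* We perturb Powell's planar example [7] so that its angle grows slowly. Scale the multiple eigenvalue to $1$, and identify a plane in its eigenspace with $\mathbb C$.

Fix $0<\varepsilon\le1/100$ and let $\varepsilon_k=\varepsilon/\sqrt k$. Starting from $\xi_1=\psi_1=0$ and $G_1=1$, define $\varphi_k\in(0,\pi/2]$ by $\cot\varphi_k=\xi_k$, and set

$$\xi_{k+1}=\xi_k+\varepsilon_k\sin\varphi_k,\qquad \psi_{k+1}=\psi_k+\varphi_k,\qquad \ell_k=G_k\sin\varphi_k,\qquad G_{k+1}=\xi_{k+1}\ell_k.$$

Since $\sum\varepsilon_k=\infty$, we have $\xi_k\uparrow\infty$. Also $\xi_{k+1}^2-\xi_k^2\le3\varepsilon<1/2$, so

$$\cos^2\varphi_k<\frac{G_{k+1}^2}{G_k^2}=\frac{\xi_{k+1}^2}{1+\xi_k^2}\le1-\frac12\sin^2\varphi_k.\tag{2.18}$$

As $\xi_k^2\le k/2$, the series $\sum\sin^2\varphi_k$ diverges. Thus $G_k\downarrow0$, while $G_{k+1}/G_k\to1$.

Prescribe

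$$g_k=G_ke^{\mathrm i\psi_k},\qquad x_k=(G_k+\mathrm i\varepsilon_k\ell_k)e^{\mathrm i\psi_k},\qquad d_k=(\mathrm i\xi_k-1)g_k=\frac{\mathrm iG_ke^{\mathrm i\psi_{k+1}}}{\sin\varphi_k}.$$

These vectors satisfy

$$d_1=-g_1,\qquad g_k^Td_k=-G_k^2,\qquad g_{k+1}^Td_k=0,\qquad d_{k+1}=-g_{k+1}+\frac{G_{k+1}^2}{G_k^2}d_k.$$

By (2.18), $0\le g_{k+1}^Tg_k=G_{k+1}G_k\cos\varphi_k<G_{k+1}^2$. Moreover,

$$x_ke^{-\mathrm i\psi_{k+1}}=G_{k+1}-\mathrm i\ell_k(1-\varepsilon_k\cos\varphi_k),$$

so $x_{k+1}-x_k$ is a positive multiple of $d_k$. The prescribed data therefore obey (1.2) and (1.6) without restarts.

To interpolate the data, we first show that

$$\|g_j-g_k\|\ge\ell_k/16\qquad(j>k).\tag{2.19}$$

If $\psi_j-\psi_k\le\pi/2$, the distance is at least $G_k\sin(\psi_j-\psi_k)\ge\ell_k$. Otherwise $j-k>\pi/(2\varphi_k)\ge1/\sin\varphi_k$. For $k\le m<k+1/\sin\varphi_k$, we have $1+\xi_m^2\le2(1+\xi_k^2)$. Applying (2.18) at these indices gives

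$$G_j\le G_ke^{-(\sin\varphi_k)/8}\le G_k-\ell_k/16.$$

This proves (2.19).

The sequence $\ell_k$ decreases and $\|x_k-g_k\|\le\ell_k/100$. Hence the balls in $\mathbb R^n$ with centres $x_k$ and radii $\ell_k/50$ are disjoint. They accumulate only at $0$. Take a smooth function $\chi$, supported in the unit ball and equal to $1$ near $0$, and define

$$f(x)=\frac12x^TAx+\sum_{k\ge1}\chi\Big(\frac{50(x-x_k)}{\ell_k}\Big)(g_k-x_k)^T(x-x_k).\tag{2.20}$$

The $k$th term, its gradient and its Hessian are $O(\varepsilon_k\ell_k^2)$, $O(\varepsilon_k\ell_k)$ and $O(\varepsilon_k)$, respectively. On its support, $\ell_k\le2\|x\|$. It follows that $f$ is $C^2$, that $\nabla f(0)=0$ and $\nabla^2f(0)=A$, and that $\|\nabla^2f-A\|\le C\varepsilon$ everywhere.

For small $\varepsilon$, the last bound is at most $\eta$ and $f$ is strongly convex. Since $\nabla f(x_k)=g_k$, the prescribed steps are exact line searches, and the second condition in (1.3) holds. The first holds for small $\varepsilon$, because $\delta<1/2$ and

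$$f_k-f_{k+1}\ge\tfrac12(1-C\varepsilon)s_k^2,\qquad -\alpha_kg_k^Td_k\le(1+C\varepsilon)s_k^2.$$

Finally, $f_k=\|x_k\|^2/2=(1+o(1))G_k^2/2$, which gives (2.17). □

## 3. Generalization of the Restart Test and Convergence

**Algorithm 3.1.** Fix $\nu>0$. Proceed as in Algorithm 2.1, but use the first case of (1.6) when $|g_k^Tg_{k-1}|\le\nu\|g_k\|^2$.

Lemmas 2.3 and 2.4 remain valid, since their proofs do not use the threshold. To construct slow runs, take a positive definite $A$ and nonzero orthogonal vectors $g_2,u_1$. Define

$$u_k=u_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad g_{k+1}=g_k+\frac{Au_k}{u_k^TAu_k}\qquad(k\ge2).\tag{3.1}$$

Then $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. With $d_k=\|g_k\|^2u_k$, this is FR with exact line searches on $x^TAx/2$.

For $k\ge1$, put

$$b_k=\|g_{k+1}\|^2u_k^TAu_k,\qquad h_k=g_{k+1}^TAu_k,\qquad K=b_1-h_1.$$

To a pair $(g,u)$ attach the rational functions

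$$X(t)=g^T(A-tI)^{-1}g,\qquad Y(t)=1-2t\,g^T(A-tI)^{-1}u,\qquad V(t)=u^TA(A-tI)^{-1}u.$$

**Lemma 3.2.** *Let $K>0$. Then (3.1) never terminates, the function $R=Y^2-4tXV$ is the same for all pairs $(g_{k+1},u_k)$, and $b_k-h_k=K$ for all $k$. A common zero of $X,Y,V$ outside the spectrum of $A$ is preserved by the iteration.*

*Proof.* We use $A(A-tI)^{-1}=I+t(A-tI)^{-1}$. Put $N=\|g_k\|^2$ and $a=1/(u_k^TAu_k)$. The two updates in (3.1) act successively as

$$(X,Y,V)\mapsto\Big(X,\ Y+\frac{2tX}N,\ V+\frac YN+\frac{tX}{N^2}\Big),$$

$$(X,Y,V)\mapsto(X-aY+a^2tV,\ Y-2atV,\ V).$$

Both maps are linear and preserve $Y^2-4tXV$. For the pair $(g_{k+1},u_k)$, expansion at infinity gives

$$Y=1+\frac{2h_k}t+O(t^{-2}),\qquad R=1-\frac{4(b_k-h_k)}t+O(t^{-2}).\tag{3.2}$$

Hence $b_k-h_k=K$. As $K>0$, this also excludes $g_{k+1}=0$. □

**Lemma 3.3.** *Let $\delta\le1/2$ and $K>0$, and suppose that $b_k\ge K/\nu$ for all $k\ge2$. There is a $C^\infty$ function with bounded level sets, equal to $x^TAx/2$ near its global minimizer $0$, on which a run of Algorithm 3.1 with exact line searches converges to $0$ and satisfies*

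$$f_{k+1}/f_k\ge1-\nu a_n/K\qquad(k\ge2).\tag{3.3}$$

*Proof.* Set

$$x_2=A^{-1}g_2,\qquad x_1=x_2-\frac{u_1}{u_1^TAu_1},\qquad g_1=-\frac{u_1}{\|u_1\|^2}.$$

With $\chi$ as in (2.20), define

$$f(x)=\frac12x^TAx+\chi\Big(\frac{x-x_1}{\varrho}\Big)(g_1-Ax_1)^T(x-x_1).$$

We have $x_1^TAx_1>x_2^TAx_2$. For small $\varrho>0$, both $f$ and $x^TAx/2$ therefore exceed $x_2^TAx_2/2$ on the support of the perturbation.

We have $\nabla f(x_1)=g_1$. Since $(g_1-Ax_1)^Tu_1=0$, the perturbation vanishes on the first search line, and the first exact step reaches $x_2$. There is no restart there, because $g_2^Tg_1=0$. The run then follows (3.1), because Lemma 3.2 gives

$$\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}=\frac{b_k-h_k}{b_k}=\frac K{b_k}\in(0,\nu]\qquad(k\ge2).$$

All these steps satisfy (1.3), since $\delta\le1/2$. Moreover,

$$f_k-f_{k+1}=\frac1{2u_k^TAu_k}=\frac{\|g_{k+1}\|^2}{2b_k}\le\frac{\nu a_n}Kf_k,\tag{3.4}$$

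which proves (3.3). If $f_k$ did not tend to zero, $\|u_k\|^2$ would grow at most linearly by (2.3). The decreases in (3.4) would then have an infinite sum, which is impossible. □

**Theorem 3.4.** *Consider Algorithm 3.1.*

*(i) If $\nu<1$ and H 2.1 and H 2.2 hold, then, whatever the multiplicities of the eigenvalues, for all large $k$,*

$$\frac{f_{k+1}-f(x^*)}{f_k-f(x^*)}\le1-\frac{(1-\nu)^2}{C}.$$

*(ii) Let $\delta\le1/2$ and let $A$ be positive definite. Suppose that $\nu>1$, or that $\nu=1$ and $A$ has a multiple eigenvalue. For every $r<1$, there are a $C^\infty$ function and a run as in Lemma 3.3 with $f_{k+1}/f_k\ge r$ for all $k\ge2$.*

*Proof.* (i) A restart gives $c_{k+1}=1$. Without a restart, $g_{k+1}^Ty_k\ge(1-\nu)\|g_{k+1}\|^2$, so (2.4) gives

$$(1-\nu)\|g_{k+1}\|\le\|y_k\|\le Cc_k\|g_k\|=C/\|u_k\|.$$

By (2.3), $c_{k+1}^{-2}\le1+C(1-\nu)^{-2}$. The assertion now follows from (2.4).

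(ii) Choose $g_2,u_1$ to be orthogonal eigenvectors. Then $h_1=0$, and scaling $u_1$ makes $K$ arbitrarily large. Since $h_k^2\le a_nb_k$, Lemma 3.2 gives $K\le b_k+\sqrt{a_nb_k}$. If $\nu>1$ and $K$ is large, this forces $b_k\ge K/\nu$ for all $k$.

If $\nu=1$, choose both vectors in the same eigenspace, as in Powell's example. Then $h_k=0$ and $b_k=K$ for all $k$. In both cases Lemma 3.3 applies with arbitrarily large $K$. □

## 4. Worst-Case Results

We now show that the factor $\gamma^2$ in Theorem 2.7 is attained. The example has two pairs of close eigenvalues, and the main task is to show that the restart test stays inactive for all time.

**Theorem 4.1.** *Let $n\ge4$ and $\delta\le1/2$. For every sufficiently small $\gamma>0$, there is a $C^\infty$ function on $\mathbb R^n$, with bounded level sets and global minimum $f(0)=0$, that has the following properties. Its Hessian at $0$ has simple eigenvalues, condition number $4$ and relative gap $\gamma$. A run of Algorithm 2.1 with exact line searches converges to $0$ and satisfies*

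$$f_{k+1}/f_k\ge1-C\gamma^2\qquad(k\ge2),\tag{4.1}$$

*where $C$ is an absolute constant.*

*Proof.* Put $\varepsilon=4\gamma$ and $A=\operatorname{diag}(1,\,1+\varepsilon,\,4-\varepsilon,\,4)$. If $n>4$, append fixed distinct eigenvalues in $(2,3)$ and set the corresponding components of all vectors to zero. It therefore suffices to treat $n=4$. All constants below are absolute.

Choose

$$g_2=\big(1,\,0,\,\sqrt{2-\varepsilon},\,0\big)^T,\qquad u_1=\Big(-\frac{2-\varepsilon}{4(3-\varepsilon)},\ p,\ \frac{\sqrt{2-\varepsilon}}{4(3-\varepsilon)},\ q\Big)^T.$$

Substitution gives $g_2^Tu_1=0$, $X(2)=Y(2)=0$ and $h_1=(2-\varepsilon)/4$. The equation $V(2)=0$ reads

$$2q^2=\frac{1+\varepsilon}{1-\varepsilon}p^2+\frac{(2-\varepsilon)^2-(4-\varepsilon)}{16(3-\varepsilon)^2},$$

and it determines $q>0$ for each $p\ge1$. The resulting $K$ is continuous in $p$, is bounded at $p=1$ uniformly in small $\varepsilon$, and tends to infinity with $p$. Thus, for any fixed $\theta>0$ and all small $\varepsilon$, we can arrange that

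$$K=\theta^2/\varepsilon^2\ge1.\tag{4.2}$$

Fix $k\ge1$ and form $X,Y,V$ from $(g_{k+1},u_k)$. By Lemma 3.2, all three vanish at $t=2$. Let

$$\Pi(t)=\det(tI-A)=t^4-10t^3+\cdots.$$

At each eigenvalue, the double poles of $Y^2$ and $4tXV$ cancel. Hence $R\Pi$ is a polynomial, and it has a double zero at $2$. Using (3.2) and $R(0)=Y(0)=1$, we obtain

$$R\Pi=(t-2)^2\Big(t^2-(4K+6)t+\frac{\Pi(0)}4\Big),\qquad Y\Pi=(t-2)Q(t),\tag{4.3}$$

where $Q$ is a cubic with

$$Q(t)=t^3+(2h_k-8)t^2+\cdots,\qquad Q(0)=-\frac{\Pi(0)}2=-8+O(\varepsilon).\tag{4.4}$$

At an eigenvalue $a_j$, the polynomial $X\Pi$ equals $-\Pi'(a_j)$ times the square of the $j$th component of $g_{k+1}$. These values alternate weakly in sign, so $X\Pi$ has zeros $t_1\in[1,1+\varepsilon]$ and $t_2\in[4-\varepsilon,4]$. At both points $\Pi(t_j)=O(\varepsilon^2)$. Evaluating the polynomial identity

$$(Y\Pi)^2-4t(X\Pi)(V\Pi)=(R\Pi)\Pi$$

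at these points and using (4.2) and (4.3), we find

$$Q(t_j)^2=O(K\varepsilon^2)=O(\theta^2)\qquad(j=1,2).$$

Now compute the second divided difference of $Q$ at $0,t_1,t_2$ from its coefficients and from its values:

$$t_1+t_2+2h_k-8=\frac{Q(0)}{t_1t_2}+\frac{Q(t_1)}{t_1(t_1-t_2)}+\frac{Q(t_2)}{t_2(t_2-t_1)}=-2+O(\varepsilon+\theta).$$

Since $t_1+t_2=5+O(\varepsilon)$, it follows that

$$h_k=\tfrac12+O(\varepsilon+\theta)\tag{4.5}$$

uniformly in $k$. Fix a sufficiently small absolute $\theta$. For all small $\varepsilon$ we then have $h_k>0$, and hence $b_k>K$, for every $k$. Lemma 3.3 with $\nu=1$ gives

$$f_{k+1}/f_k\ge1-4/K=1-64\gamma^2/\theta^2.\quad\square$$

Table 1 collects the results for $\delta<1/2$. Its entries describe the supremum of the asymptotic reduction factor of the function error, taken over all $C^2$ functions with a given Hessian $A$ at the minimizer and all runs satisfying H 2.2.

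**Table 1:** Worst asymptotic reduction factor.

| Threshold | Simple eigenvalues | A multiple eigenvalue |
|---|---|---|
| $\nu<1$ | at most $1-(1-\nu)^2/C$ | at most $1-(1-\nu)^2/C$ |
| $\nu=1$ | at most $1-\gamma^2/(Cn)$ | $1$ |
| $\nu>1$ | $1$ | $1$ |

For fixed $n\ge4$ and $\kappa=4$, Theorems 2.7 and 4.1 show that the worst asymptotic cost of Algorithm 2.1, over Hessians with small relative gap $\gamma$, is of order $\gamma^{-2}$ iterations per digit. The examples of Sections 3 and 4 need not be convex away from the minimizer. We do not claim that the dependence on $n$ or $\kappa$ is optimal, or that the exponent of $\gamma$ is optimal for $n=2,3$.

## References

[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[2] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

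[3] Y. H. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

[4] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM Journal of Research and Development*, vol. 16, pp. 431–433, 1972.

[5] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Mathematical Programming*, vol. 11, pp. 42–49, 1976.

[6] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[7] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[8] Y. Yang and M. Cao, "The global convergence of a new mixed conjugate gradient method for unconstrained optimization," *Journal of Applied Mathematics*, vol. 2012, Article ID 932980, 2012.

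[9] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *Journal of the London Mathematical Society*, ser. 2, vol. 8, pp. 73–82, 1974.

[10] J. Moser, "Geometry of quadrics and spectral theory," in *The Chern Symposium 1979*, pp. 147–188, Springer, New York, 1980.

[11] J. Moser and A. P. Veselov, "Discrete versions of some classical integrable systems and factorization of matrix polynomials," *Communications in Mathematical Physics*, vol. 139, pp. 217–243, 1991.
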